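# Rounding multi-period routings with overload independent of network size and planning horizon

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study unsplittable routing over many periods when every change of route is penalized. Each route uses at most $h$ capacitated arcs, with $h=1$ in geosynchronous satellite networks. Topologies are given, and the penalty is a nondecreasing function of the demand moved that at most doubles when this demand doubles. We prove that any fractional plan can be rounded at random so that every load, in every period, changes by $O(h/\varepsilon)$ times the largest demand. The expected routing cost is unchanged. The expected penalty grows by at most $\varepsilon$ times the sum of the fractional penalty and the turnover of demand. These bounds do not depend on the number of periods, arcs or customers. The proof uses the Borsuk–Ulam theorem and is not algorithmic. We also give a polynomial-time rounding, which can be run period by period, with the same cost guarantee. Its load error is a small fraction of the load plus a term logarithmic in $h$. Lower bounds show that neither the turnover term nor the logarithm can be removed.

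*Keywords:* OR in telecommunications; Routing; Integer programming; Rounding; Discrepancy

## 1. Introduction

An operator of geosynchronous satellites sells bandwidth on contracts that last for years. Each contract is carried on a single route. Moving it interrupts the service, and the customer has to be compensated. Gamvros and Raghavan (2012) modeled this situation as the *multi-period traffic routing* (MPTR) problem. Their formulation gives each customer a *super-path*, consisting of one route per period, and their solution method is built on its linear relaxation.

A planner who solves that relaxation needs to know how much of its value can be realized with unsplit routes. For a single period the answer is classical. A satellite route uses one capacitated arc, the transponder. The theorem of Shmoys and Tardos (1993) therefore turns a fractional routing into an integral one at no extra cost, overloading each transponder by at most the largest demand $d_{\max}$.

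For many periods, both obvious extensions fail. Rounding each period separately controls the loads, but may reroute customers whose fractional routing has not changed. Rounding whole super-paths controls the penalties, but the overload then grows with the horizon.

In this paper we control both. Suppose that each route uses at most $h$ capacitated arcs and that a customer's routes in different periods may be combined freely. Suppose that moving a demand $d$ costs $g(d)$, where $g$ is nondecreasing and $g(2d)\le 2g(d)$. Let $R$ be the penalty paid by a fractional plan. Let $V$ be the *turnover*, which is the total variation of the demands, priced like a rerouting. For any $\varepsilon\in(0,1]$ we construct random integral plans with exactly the fractional route probabilities in every period and with expected penalty at most $R+\varepsilon(R+V)$. There are two load guarantees.

* **Theorem 1** (existence). Every load is within $O(h\,d_{\max}/\varepsilon)$ of its fractional value.
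* **Theorem 2** (expected polynomial time). For any $\alpha\in(0,1]$, a fractional load $f$ changes by at most $\alpha f+O(\alpha^{-1}\log(2h/(\alpha\varepsilon)))\,d_{\max}$. If the data are fixed in advance but revealed one period at a time, the same bound holds with probability as close to one as desired.

Consider, for example, a satellite network in which each contract has a constant bandwidth. A margin of a constant number of largest demands per transponder then suffices to realize any fractional plan. The expected extra cost is 1% of the plan's penalties plus 1% of the cost of moving each contract once. The same margin works for every fleet, customer base and horizon.

### 1.1. Related literature

Lamothe et al. (2023) gave further formulations, polynomial pricing schemes and heuristics for the MPTR problem. Worst-case bounds follow by applying single-period rounding theorems to super-paths, but they deteriorate with the number of periods $T$. With $m$ arcs, independent rounding (Raghavan and Thompson, 1987) has error $\alpha f+O(\alpha^{-1}\log(mT))d_{\max}$. Methods based on the Lovász local lemma (Leighton et al., 2001; Harris and Srinivasan, 2019) essentially replace $mT$ by $hT$. Linear-algebraic rounding (Beck and Fiala, 1981; Karp et al., 1987) has error $O(hT\,d_{\max})$.

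The case $h=1$ has been studied as load balancing with recourse. Krishnaswamy et al. (2023), improving on Gupta et al. (2014), treat $n$ jobs with machine-dependent sizes. They obtain either a load factor $2+\varepsilon$ with $O_\varepsilon(\log n)$ moves per job, or a load factor $O(\log\log n/\log\log\log n)$ with $O(1)$ moves per job. Bhattacharya et al. (2023) apply these roundings to fully dynamic fractional solutions. Feldman et al. (2026) round changing matching and knapsack solutions with constant recourse, but retain only a constant fraction of the solution. We know of no published rounding for the MPTR problem whose losses in load and in penalties are both independent of the size of the instance.

Theorem 1 rests on a new statement about vector balancing (Proposition 4). When insertions and deletions of vectors of $\ell_1$-norm at most one are known in advance, constant discrepancy needs only a small constant number of sign changes per vector. The fully dynamic algorithms of Gupta et al. (2022), Efron et al. (2025) and Akbas and Sra (2026) do not need to know the future, but their recourse bounds are at least logarithmic.

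We borrow several tools. Rounding one binary digit at a time is the method of Lovász et al. (1986). Parametrizing sign patterns by a sphere comes from Hobby and Rice (1965) and Alon and West (1986). Dividing a function into pieces of equal variation is standard in nonlinear approximation (DeVore, 1998). Theorem 2 uses the algorithm of Moser and Tardos (2010), analyzed in the manner of Kolipaka and Szegedy (2011), and applies the local lemma repeatedly as Leighton et al. (2001) do. Haeupler et al. (2026), Ghaffari and Peng (2026) and Liu et al. (2026) show that solutions given by the local lemma can be updated with few changes. Proposition 5 is a variant of this known phenomenon, and we prove the form that we need.

Section 2 defines the model. Section 3 proves the two rounding theorems. Section 4 treats hard capacities and gives lower bounds. Section 5 lists what remains open.

## 2. Problem formulation

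There are periods $t=1,\dots,T$, a finite set $L$ of customers and a finite set $A$ of capacitated arcs. Arc $a$ has capacity $b_{at}$ in period $t$. Customer $l$ has demand $d_t^l\in[0,d_{\max}]$, and we put $d_0^l=d_{T+1}^l=0$.

Whenever $d_t^l>0$, the customer must use one route from a finite nonempty set $Q_t^l$. Route $q$ has an arbitrary cost $c_t^l(q)$. Its incidence vector $\chi(q)\in\{0,1\}^A$ has at most $h$ ones, where $h\ge1$. The sets $Q_t^l$ describe the changing topology, so launches and on-board configurations are taken as given. Unmet demand can be represented by a route with $\chi(q)=0$.

A *super-path* $p$ of customer $l$ selects a route $p_t\in Q_t^l$ for each period of positive demand. All combinations are allowed. In particular, a customer who is refused in one period may be served later. If $p_{t-1}$ and $p_t$ are both defined and differ, the provider pays

$$e_t^l=g\big(\min\{d_{t-1}^l,d_t^l\}\big).$$

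We assume throughout that

$$g(0)=0,\qquad g\text{ is nondecreasing},\qquad g(2d)\le 2g(d). \tag{1}$$

This covers penalties proportional to demand, as in the experiments of Gamvros and Raghavan (2012). It also covers a fixed charge per change, as in Lamothe et al. (2023), and sums of the two.

A *plan* $x$ gives each customer a probability distribution on its super-paths. It is *integral* if all these distributions are point masses. Let $x_t^l(q)$ be the probability that $l$ uses $q$ in period $t$. The loads and the routing cost are

$$f_{at}(x)=\sum_{l}\sum_q d_t^l\,x_t^l(q)\,\chi_a(q),\qquad C(x)=\sum_{l,t}\sum_q c_t^l(q)\,x_t^l(q).$$

Let $R(x)$ be the expected total penalty. The MPTR problem is to minimize $C(x)+R(x)$ over integral plans with $f_{at}(x)\le b_{at}$ for all $a$ and $t$. Its linear relaxation allows all plans.

Write $\bar d_t^l=\max\{d_{t-1}^l,d_t^l\}$. The *turnover* of the instance is

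$$V=\sum_{l\in L}\sum_{t=1}^{T+1} g(\bar d_t^l)\,\frac{|d_t^l-d_{t-1}^l|}{\bar d_t^l}, \tag{2}$$

where terms with $\bar d_t^l=0$ are omitted. For $g(d)=d$ this is the total variation of the demands. If each customer has a constant demand $d^l$ during one interval, then $V=2\sum_l g(d^l)$, however long the intervals are.

We call a random integral plan $X$ an *$\varepsilon$-rounding* of $x$ if:

1. for all $l,t,q$, it routes customer $l$ on $q$ in period $t$ with probability exactly $x_t^l(q)$; and
2. $\mathbb E R(X)\le R(x)+\varepsilon\,(R(x)+V)$.

The first condition gives $\mathbb E C(X)=C(x)$ for every choice of routing costs. All constants hidden by $O(\cdot)$ are absolute.

## 3. Solution approach

### 3.1. Overview

We represent a fractional plan by a list of equally weighted super-paths for each customer, and halve the lists until one super-path remains. To halve a list we pair its members and choose, in every period, one member of each pair. Each choice is a sign. The signs must balance the loads in every period, and they must rarely change over time.

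Section 3.2 sets up this reduction. Sections 3.3 and 3.4 choose the signs for the whole horizon at once. Sections 3.5 and 3.6 choose them one period at a time.

### 3.2. Halving and demand classes

A plan $x^i$ has *level* $i$ if it is given by a list of $2^i$ super-paths for each customer, each of weight $2^{-i}$. Repetitions are allowed. A plan of level $0$ is integral.

For $i\ge1$, split every list into consecutive pairs. If pair $j=(p,p')$ belongs to customer $l$, we use the superscripts $j$ and $l$ interchangeably. We call $(j,t)$ a *cell* if $d_t^j>0$, and we then put

$$\Delta_{jt}=\chi(p_t)-\chi(p'_t).$$

Given a sign $\sigma_{jt}\in\{-1,1\}$ for each cell, replace pair $j$ by the super-path that uses $p_t$ when $\sigma_{jt}=1$ and $p'_t$ otherwise. This gives a plan $x^{i-1}$ of level $i-1$. Let $\Gamma$ be the sum of $e_t^j$ over all consecutive cells $(j,t-1),(j,t)$ with different signs.

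**Proposition 1.** *For all $a$ and $t$,*

$$f_{at}(x^{i-1})-f_{at}(x^i)=2^{-i}\sum_j\sigma_{jt}\,d_t^j\,\Delta_{jt}(a). \tag{3}$$

*If each sign is uniformly distributed given $x^i$, then the route probabilities are preserved in expectation, and*

$$\mathbb E[R(x^{i-1})\mid x^i]\le R(x^i)+2^{1-i}\,\mathbb E[\Gamma\mid x^i]. \tag{4}$$

**Proof.** The routes $p_t$ and $p'_t$ receive the new weights $2^{-i}(1+\sigma_{jt})$ and $2^{-i}(1-\sigma_{jt})$. This gives (3) and the claim about route probabilities.

If the new super-path changes route between $t-1$ and $t$, then either the sign changes or the member selected in period $t$ changes route there. Each member is selected with probability $1/2$, and its weight is then doubled. Changes of the second kind therefore cost $R(x^i)$ in expectation. Changes of the first kind cost at most $2^{1-i}\Gamma$. □

We will balance customers of similar size against one another. To keep their classification stable, fix $\lambda\in(0,1/2]$ and define *reference demands* for each customer. Put $\hat d_0=0$. For $t=1,\dots,T+1$, put $\hat d_t=\hat d_{t-1}$ if $|d_t-\hat d_{t-1}|\le\lambda\hat d_{t-1}$. Otherwise put $\hat d_t=d_t$ and call $t$ a *reset*. Then

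$$(1-\lambda)\hat d_t\le d_t\le(1+\lambda)\hat d_t. \tag{5}$$

A cell has *class* $k\in\mathbb Z$ if $2^{k-1}<\hat d_t\le 2^k$. For such a cell, (1) and (5) give

$$2^{k-2}<d_t\le\tfrac32\,2^k,\qquad \tfrac14\, g(2^k)\le g(d_t)\le 2g(2^k),\qquad g(2^k)\le2g(\hat d_t). \tag{6}$$

The sum of $2^k$ over all classes that occur is at most $4d_{\max}$.

Let $V^*$ be the sum of $g(\max\{\hat d_{t-1},\hat d_t\})$ over all resets of all customers.

**Proposition 2.** $V^*\le 8V/\lambda$.

**Proof.** Consider a reset at $t$ and let $u=\hat d_{t-1}$. If $u=0$, the term of (2) at $t$ equals $g(d_t)$. If $u>0$ and $d_t>2u$, then $d_{t-1}\le 3u/2$, so that term is at least $g(d_t)/4$.

In the remaining case let $s$ be the customer's previous reset, so that $d_s=u$. For $s<\tau\le t$ we have $u/2\le\bar d_\tau\le2u$. The demand varies by more than $\lambda u$ over these periods. The corresponding terms of (2) thus sum to at least $\lambda g(u/2)/2\ge\lambda g(2u)/8$.

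In every case the terms used sum to at least $\lambda/8$ times the contribution of the reset to $V^*$. Different resets use different terms. □

### 3.3. Balancing over the whole horizon

We begin with a form of necklace splitting in which the conditions may be nonlinear and each group of positions has its own budget of cuts.

**Proposition 3.** *Partition $\{1,\dots,N\}$ into groups $G_k$. For each $k$, let $n_k$ be an integer with $0\le n_k\le|G_k|$, and let $\Phi_k:[-1,1]^{G_k}\to\mathbb R^{n_k}$ be odd and Lipschitz. Then there are $y\in[-1,1]^N$ and $S\subseteq\{1,\dots,N\}$ such that:*

1. *$\Phi_k(y|_{G_k})=0$ and $|S\cap G_k|=n_k$ for every $k$;*
2. *$y_c\in\{-1,1\}$ for $c\notin S$;*
3. *$y_c=y_{c+1}$ whenever $c,c+1\notin S$.*

**Proof.** Let $n=\sum_k n_k$. If $n=0$, take $y\equiv1$. Otherwise, call a point of $[-1,1]^{G_k}$ *thin* if fewer than $n_k$ of its coordinates lie in $(-1,1)$. Assume first that no $\Phi_k$ vanishes at a thin point.

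Let $\omega=(\omega_0,\dots,\omega_n)$ lie on the unit sphere of $\mathbb R^{n+1}$. Use $n$ division points to split $[0,N]$ into consecutive intervals of lengths $N\omega_0^2,\dots,N\omega_n^2$. Let $s_\omega$ equal the sign of $\omega_i$ on the $i$th interval, and put

$$y_c(\omega)=\int_{c-1}^c s_\omega.$$

The map $\omega\mapsto y(\omega)$ is continuous and odd. By the Borsuk–Ulam theorem, some $\omega$ makes all the $\Phi_k$ vanish.

Let $S=\{c:|y_c|<1\}$. By our assumption, $|S\cap G_k|\ge n_k$ for every $k$. On the other hand, for each $c\in S$ the open interval $(c-1,c)$ contains a division point, and there are only $n$ such points. Hence $|S\cap G_k|=n_k$ for every $k$, and every division point lies in one of these intervals. If $c,c+1\notin S$, then $s_\omega$ is constant on $(c-1,c+1)$. This proves all three claims.

To remove the assumption, replace each $\Phi_k$ with $n_k\geq 1$ by the odd map $y\mapsto\Phi_k(y)+By$, where $B$ is an $n_k\times|G_k|$ matrix. The thin points lie in finitely many faces of the cube, each of dimension less than $n_k$. On such a face $F$ some coordinate $c$ is fixed at $\pm1$. A zero on $F$ forces

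$$B_c=\mp\Big(\Phi_k(y)+\sum_{c'\ne c}y_{c'}B_{c'}\Big)\quad\text{for some }y\in F,$$

where $B_c$ denotes column $c$. When the other columns are fixed, this confines $B_c$ to a Lipschitz image of $F$, which is a null set in $\mathbb R^{n_k}$. By Fubini's theorem, almost every $B$ gives a map without thin zeros.

Apply the first part along a sequence of such perturbations tending to zero. Pass to a subsequence on which $S$ is constant and $y$ converges. The limit has the required properties. □

The next proposition is the main step. It is stated for arbitrary vectors. Suppose that we have finitely many cells $(j,t)$ with $1\le t\le T$. Each cell has a class and a vector $v_{jt}\in\mathbb R^A$ with $\|v_{jt}\|_1\le1$. Let $v_{jt}^k=v_{jt}$ if $(j,t)$ is a cell of class $k$, and let $v^k_{jt}=0$ otherwise, including for $t=0$ and $t=T+1$. Put

$$W_k=\sum_j\sum_{t=1}^{T+1}\|v_{jt}^k-v_{j,t-1}^k\|_1.$$

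We use the rounding theorem of Beck and Fiala (1981) in its form for real vectors (Karp et al., 1987). If $\|v_j\|_1\le1$ and $y_j\in[-1,1]$ for all $j$, then there are signs $\sigma_j$ with $\|\sum_j(\sigma_j-y_j)v_j\|_\infty\le2$.

**Proposition 4.** *For every $\delta\in(0,1]$ there are signs $\sigma_{jt}$ and a set $S$ of cells such that:*

1. *$S$ contains at most $\delta W_k$ cells of class $k$, for every $k$;*
2. *consecutive cells $(j,t-1),(j,t)$ outside $S$ have the same sign;*
3. *$\big\|\sum_j\sigma_{jt}v_{jt}^k\big\|_\infty\le 4+1/(2\delta)$ for all $k$ and $t$.*

We can afford only $\delta W_k$ equations for class $k$, which may be far fewer than the number of arcs times the number of periods. Checking a fixed set of arcs and periods does not work directly, since the sign changes can themselves create an imbalance elsewhere. We therefore let the checkpoints depend on the signs.

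**Proof.** Order the cells by $j$ and then by $t$. Let $G_k$ be the set of cells of class $k$. For $y\in[-1,1]^{G_k}$ put

$$z_t^k(y)=\sum_{j:(j,t)\in G_k}y_{jt}v_{jt}.$$

Thus $z_0^k=z_{T+1}^k=0$.

*Choice of the equations.* If $\lfloor\delta W_k\rfloor>|G_k|$, take $n_k=|G_k|$ and let $\Phi_k$ be the identity. At its zero all the $z_t^k$ vanish.

Otherwise take $n_k=\lfloor\delta W_k\rfloor$. List the numbers $z_0^k(a),\dots,z_{T+1}^k(a)$ for one arc $a$ after another. Interpolate the whole list linearly to obtain a function $H_y$ on an interval. This function starts and ends at zero, and its total variation is

$$\Lambda(y)=\sum_{t=1}^{T+1}\|z_t^k(y)-z_{t-1}^k(y)\|_1.$$

Let $\Lambda_y(u)$ be the variation of $H_y$ to the left of $u$. For $\theta\in[0,1]$ define

$$\phi_\theta(y)=H_y(u),\quad\text{where }\Lambda_y(u)=\theta\Lambda(y).$$

Such a point $u$ exists by continuity, and the value does not depend on its choice. Since $H_{-y}=-H_y$ and $\Lambda_{-y}=\Lambda_y$, the function $\phi_\theta$ is odd.

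It is also Lipschitz. Let $\zeta$ be the total variation of $H_y-H_{y'}$, which is at most a constant times $\|y-y'\|$. Both $|H_y-H_{y'}|$ and $|\Lambda_y-\Lambda_{y'}|$ are everywhere at most $\zeta$. If $u$ and $u'$ are the points chosen for $y$ and $y'$, then

$$|H_y(u)-H_y(u')|\le|\Lambda_y(u)-\Lambda_y(u')|\le2\zeta.$$

Hence $|\phi_\theta(y)-\phi_\theta(y')|\le3\zeta$.

Let $\Phi_k$ have the coordinates $\phi_{i/(n_k+1)}$ for $i=1,\dots,n_k$. At a zero of $\Phi_k$, the function $H_y$ splits into $n_k+1$ pieces of equal variation, each of which starts and ends at zero. Consequently

$$\|z_t^k(y)\|_\infty\le\frac{\Lambda(y)}{2(n_k+1)}\quad\text{for all }t. \tag{7}$$

*The variation at the zero.* Take $y$ and $S$ from Proposition 3, and fix a class for which $n_k=\lfloor\delta W_k\rfloor$. We have

$$\Lambda(y)\le\sum_j\sum_{t=1}^{T+1}\|y_{jt}v_{jt}^k-y_{j,t-1}v_{j,t-1}^k\|_1,$$

with $y$ taken to be zero outside the cells. Consider one summand. If at most one of $(j,t-1)$ and $(j,t)$ belongs to $G_k$, it is at most the corresponding summand of $W_k$. The same holds if both belong to $G_k\setminus S$, because their signs then agree.

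Every other summand involves a cell of $S\cap G_k$. There are at most $2n_k$ of these, and each is at most $2$. Thus $\Lambda(y)\le W_k+4n_k$. Since $n_k+1>\delta W_k$, inequality (7) gives

$$\|z_t^k(y)\|_\infty\le\frac1{2\delta}+2.$$

*The remaining cells.* Put $\sigma_{jt}=y_{jt}$ outside $S$. For each period and class separately, round the cells of $S$ by the Beck–Fiala theorem. This adds at most $2$ to the last bound. □

In particular, take a single class, and let each of $n$ fixed vectors be present during one interval of time. Then $W\le2n$. So at most $4\delta n$ sign changes keep the discrepancy at most $4+1/(2\delta)$ at all times, in any dimension.

### 3.4. Multi-period rounding

**Theorem 1.** *Suppose that every route uses at most $h$ capacitated arcs and that the penalties satisfy (1). For every plan $x$ and every $\varepsilon\in(0,1]$ there is an $\varepsilon$-rounding $X$ of $x$ such that, with probability one,*

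$$|f_{at}(X)-f_{at}(x)|\le c_1\,h\,d_{\max}/\varepsilon\quad\text{for all }a,t,$$

*where $c_1$ is an absolute constant.*

**Proof.** Define reference demands and classes with $\lambda=1/2$, so that $V^*\le16V$. Consider a plan $x^i$ of level $i\ge1$, and write $R_i=R(x^i)$. To a cell of class $k$ assign

$$v_{jt}=\frac{d_t^j}{3h\,2^k}\,\Delta_{jt}.$$

Since $\|\Delta_{jt}\|_1\le2h$, the first inequality in (6) gives $\|v_{jt}\|_1\le1$.

We first bound $\sum_k g(2^k)W_k$. By (6), the contribution of pair $j$ between periods $t-1$ and $t$ is bounded as follows.

* At a reset, at most two vectors are involved. They contribute at most $4g(\max\{\hat d_{t-1},\hat d_t\})$.
* If there is no reset but a member of the pair changes route, both cells have the same class $k$. The contribution is at most $2g(2^k)\le8e_t^j$.
* Otherwise the contribution is zero, or both cells have the same class $k$ and it is at most
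$$g(2^k)\,\frac{2|d_t-d_{t-1}|}{3\cdot2^k}\le4g(\bar d_t)\,\frac{|d_t-d_{t-1}|}{\bar d_t}.$$

Each customer has $2^{i-1}$ pairs, and the penalties of all listed super-paths sum to $2^iR_i$. Therefore

$$\sum_k g(2^k)W_k\le2^{i-1}(4V^*+4V)+8\cdot2^iR_i\le68\cdot2^{i-1}(R_i+V).$$

Apply Proposition 4 with $\delta_i=\varepsilon(2/3)^i/1100$, and multiply all the signs by one fresh uniform random sign. This keeps the conclusions of the proposition and makes every sign uniform.

A cell of $S$ of class $k$ accounts for at most two sign changes, each with penalty at most $2g(2^k)$. Hence $\Gamma\le4\delta_i\sum_k g(2^k)W_k$, and (4) gives

$$\mathbb E[R_{i-1}+V\mid x^i]\le(1+272\,\delta_i)(R_i+V). \tag{8}$$

By (3) and Proposition 4, each load changes by at most

$$2^{-i}\sum_k 3h\,2^k\Big(4+\frac1{2\delta_i}\Big)\le\frac{54\,h\,d_{\max}}{2^i\,\delta_i}. \tag{9}$$

Suppose now that the weights of $x$ are dyadic rationals. Then $x$ has some level $I$, and we halve it $I$ times. The route probabilities are preserved by Proposition 1. Since $\sum_{i\ge1}272\,\delta_i\le\varepsilon/2$, inequality (8) gives

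$$\mathbb E R(X)+V\le e^{\varepsilon/2}(R(x)+V)\le(1+\varepsilon)(R(x)+V).$$

The bounds (9) form a geometric series with ratio $3/4$. Their sum is at most $c_1hd_{\max}/\varepsilon$, whatever the value of $I$.

Finally, approximate a general $x$ by dyadic plans. There are finitely many integral plans, so the laws of the roundings converge along a subsequence. The route probabilities and the penalty bound pass to the limit. A plan with positive probability in the limit has positive probability in all late terms of the subsequence, so it satisfies the load bound for $x$. □

### 3.5. Balancing one period at a time

We now choose the signs of each period from the data of that period. Successive choices will be close to each other because they use the same random bits.

Let $M$ be a matrix with entries in $[-1,1]$ and at most $D$ nonzero entries per column, where $D\geq1$. Let $s_r$ be the number of nonzero entries in row $r$. For $\beta,\delta\in(0,1]$ put

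$$\eta=\Big(\frac{\delta\beta^2}{24D}\Big)^2,\qquad K=\frac1\beta\ln\frac2{\eta^2}. \tag{10}$$

Row $r$ is *violated* by a sign vector $\sigma$ if $|(M\sigma)_r|>\beta s_r+K$.

Fix an order of the rows. Give each column $j$ a sequence $\xi_{j0},\xi_{j1},\dots$ of independent uniform signs, and call this array the *table*. Start with $\sigma_j=\xi_{j0}$. While some row is violated, *resample* the first such row: every column in its support moves on to its next table entry. Denote the output by $\sigma(M)$.

Two rows are *neighbors* if their supports intersect. Two columns are *connected* if they are joined by a path in the bipartite graph of nonzero entries.

**Proposition 5.** *Each row is resampled at most $\eta$ times in expectation, and each $\sigma_j(M)$ is uniform. Moreover, let $M'$ be obtained from $M$ by setting column $j_0$ to zero, and run both matrices on the same table. Then $\sigma(M)$ and $\sigma(M')$ differ in at most $\delta$ columns in expectation, and all of these columns are connected to $j_0$ in $M$.*

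**Proof.** Rows with empty support are never violated. For the others, put $q_r=\eta e^{-\beta^2s_r/4}$. By Hoeffding's inequality, independent uniform signs violate row $r$ with probability at most

$$2e^{-(\beta s_r+K)^2/(2s_r)}\le2e^{-\beta^2s_r/2-\beta K}=q_r^2.$$

*Counting histories.* A *history* is a finite sequence $I_0,I_1,\dots$ of nonempty sets of rows with two properties. The rows within a set have disjoint supports, and every row of $I_{n+1}$ has a neighbor in $I_n$. The *weight* of a history is the product of $q_r$ over all its entries.

We claim that the histories starting with a given set $I$ have total weight at most $\eta^{|I|}$. Row $r$ has at most $Ds_r$ neighbors, itself included. Use induction on the maximum length, and sum over the second set, which may be absent. The total weight is at most

$$\prod_{r\in I}q_r(1+\eta)^{Ds_r}\le\eta^{|I|},$$

because $\eta D\le\beta^2/4$. This proves the claim.

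Now select finitely many steps of a run. Repeatedly add every earlier step whose row is a neighbor of the row of a selected step. A *chain* is a sequence of selected steps, increasing in time, in which successive rows are neighbors. Put a step in layer $n$ if the longest chain starting from it has $n+1$ steps. The rows of the layers form a history, and layer $0$ contains only steps that were selected originally.

Consider a selected step and a column $j$ in the support of its row. Just before that step, column $j$ holds the entry $\xi_{jc}$, where $c$ is the number of steps in higher-numbered layers that involve $j$. So the history determines which table entries violated each of its rows, and different steps use different entries. A given history therefore arises with probability at most the square of its weight.

Different resamplings of row $r$ yield different histories starting with $\{r\}$. This proves the bound on the number of resamplings, and with it almost sure termination. Negating the table negates the output, so each $\sigma_j(M)$ is uniform.

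Next let $U$ be any set of rows, and suppose that all of them are resampled. Select the first resampling of each. The resulting history has $I_0\subseteq U$ and contains every row of $U$, so its weight is at most $\prod_{r\in U}q_r$. Summing the squared weights gives

$$\Pr(\text{all rows of }U\text{ are resampled})\le\prod_{r\in U}q_r\sum_{I_0\subseteq U}\eta^{|I_0|}\le\prod_{r\in U}2q_r. \tag{11}$$

*Comparing the two runs.* From now on supports, neighbors and $s_r$ refer to $M$. Let $\Omega$ be the set of rows resampled in at least one of the runs, and split it into components of the neighbor relation. At most one component contains a row with $j_0$ in its support. Call it $\Omega_0$, or let $\Omega_0$ be empty if there is none.

The rows of any other component are identical in the two matrices. Their columns are touched only by resamplings within that component. In either run, each such step resamples the first violated row of the component, and these steps continue until none is violated. The two runs therefore agree on its columns. They also agree on columns that are never touched. Hence the outputs differ only on the supports of rows in $\Omega_0$, and these columns are connected to $j_0$.

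Support sizes in $M'$ are smaller by at most one. Thus (11) holds for either run with $4\eta e^{-\beta^2s_r/4}$ in place of $2q_r$. If $U\subseteq\Omega$, then $U$ splits into a set resampled in the first run and a set resampled in the second. There are $2^{|U|}$ splits, and the probability that two events both occur is at most the geometric mean of their probabilities. So

$$\Pr(U\subseteq\Omega)\le\prod_{r\in U}\psi(s_r),\qquad\psi(s)=4\sqrt\eta\,e^{-\beta^2s/8}.$$

For every $s\ge0$ we have $s\psi(s)\le12\sqrt\eta/\beta^2=\delta/(2D)$.

Each row of $\Omega_0$ ends a path $r_1,\dots,r_n$ of distinct neighboring rows in $\Omega$, where $r_1$ has $j_0$ in its support. There are at most $D$ choices for $r_1$ and at most $Ds_{r_i}$ choices for $r_{i+1}$. Summing over the last row first, and then backward along the path, gives

$$\mathbb E\sum_{r\in\Omega_0}s_r\le\sum_{n\ge1}\ \sum_{r_1,\dots,r_n}s_{r_n}\prod_{i=1}^n\psi(s_{r_i})\le\sum_{n\ge1}(\delta/2)^n\le\delta.\qquad\square$$

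### 3.6. Period-by-period rounding

**Theorem 2.** *Suppose that every route uses at most $h$ capacitated arcs and that the penalties satisfy (1). Let $\alpha,\varepsilon\in(0,1]$.*

*(a) Given a plan $x$ as a list of weighted super-paths, one can sample in expected polynomial time an $\varepsilon$-rounding $X$ of $x$ such that, with probability one,*

$$|f_{at}(X)-f_{at}(x)|\le\alpha f_{at}(x)+\frac{c_2}{\alpha}\log\Big(\frac{2h}{\alpha\varepsilon}\Big)d_{\max}\quad\text{for all }a,t, \tag{12}$$

*where $c_2$ is an absolute constant.*

*(b) Suppose instead that $x$ and the demands are fixed in advance, but that only $d_t^l$ and $x_t^l(\cdot)$ are revealed in period $t$. Given $|L|$, $|A|$, $T$ and $\rho\in(0,1)$, one can produce an $\varepsilon$-rounding of $x$ that fixes the routes of each period before seeing the next. It satisfies (12) with probability at least $1-\rho$. The expected time is polynomial in the input size and $\log(1/\rho)$.*

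**Proof.** *Initialization.* For (a), choose the least $I$ such that $2^I$ is at least the total number of listed super-paths. Use systematic sampling for each customer: lay out consecutive intervals of lengths $2^Ix_p^l$, and place $2^I$ points at unit spacing with a uniform offset. Super-path $p$ receives $\lfloor2^Ix_p^l\rfloor$ or $\lceil2^Ix_p^l\rceil$ copies, with mean $2^Ix_p^l$. The resulting plan $x^I$ has mean $x$, and its loads differ from those of $x$ by at most $d_{\max}$.

For (b), generate $2^I$ independent super-paths for each customer, one period at a time, using a maximal coupling of $x_{t-1}^l$ and $x_t^l$. This gives the right route probabilities. It also minimizes the probability of each route change, so $\mathbb E R(x^I)\le R(x)$. By Hoeffding's inequality, a given load of $x^I$ differs from that of $x$ by more than $d_{\max}$ with probability at most $2\exp(-2^{I+1}/|L|)$. Choose the least $I$ with $2^I\ge|L|\ln(2|A|T/\rho)$. Then all loads are within $d_{\max}$ with probability at least $1-\rho$.

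*Halving.* Define reference demands with $\lambda=\alpha/5$. At level $i$, use Section 3.5 with

$$D=2h,\qquad\beta_i=\frac\lambda4\Big(\frac23\Big)^i,\qquad\delta_i=\frac{\varepsilon\lambda}{256}\Big(\frac23\Big)^i,$$

and let $K_i$ be given by (10). In period $t$, form a matrix $M_t$ with a row $(a,k)$ for each arc and class and a column for each pair. If $(j,t)$ is a cell of class $k$, column $j$ has the entry $2^{-k}\hat d_t^j\Delta_{jt}(a)$ in row $(a,k)$. All other entries are zero. Put $\sigma_{jt}=\sigma_j(M_t)$.

Each level has its own independent table. The same table and the same row order are used in every period, and each period starts again from the first table entries. The signs are uniform given $x^i$, so the route probabilities are preserved. The routes of period $t$ use no later data. The bound on the running time follows from Proposition 5.

*Penalties.* Condition on $x^i$. Pass from $M_{t-1}$ to $M_t$ by setting the changed columns to zero one at a time, and then inserting their new versions one at a time.

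Suppose that one such step removes or inserts a column of class $k$ with reference demand $\hat d$. By Proposition 5, it changes at most $\delta_i$ signs in expectation. Every column has its nonzero entries in the rows of a single class. So the affected pairs have class $k$ in period $t-1$ or in period $t$. By (6), the penalty of each is at most $2g(2^k)\le4g(\hat d)$.

A changed column therefore contributes at most $8\delta_i\,g(\max\{\hat d_{t-1},\hat d_t\})$ to $\mathbb E[\Gamma\mid x^i]$. A column changes only at a reset or when a member of its pair changes route. In the absence of a reset, $g(\hat d_t)\le2e_t^j$. Writing $R_i=R(x^i)$ and using Proposition 2, we obtain

$$\mathbb E[\Gamma\mid x^i]\le8\delta_i\big(2^{i-1}V^*+2\cdot2^iR_i\big)\le2^{i-1}\,\frac{64\,\delta_i}{\lambda}\,(R_i+V).$$

Since $\sum_{i\ge1}64\delta_i/\lambda=\varepsilon/2$, inequality (4) gives $\mathbb E R(X)+V\le(1+\varepsilon)(R(x)+V)$.

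*Loads.* Fix $a$ and $t$. Let $\hat f_i$ be the load of $x^i$ computed with the reference demands. Every nonzero entry of row $(a,k)$ comes from a listed super-path that uses $a$ and has reference demand above $2^{k-1}$. Hence $\sum_k2^ks_{(a,k)}\le2^{i+1}\hat f_i$. No row is violated, so (3), applied to the reference demands, gives

$$|\hat f_{i-1}-\hat f_i|\le2^{-i}\sum_k2^k\big(\beta_is_{(a,k)}+K_i\big)\le2\beta_i\hat f_i+2^{2-i}K_i\,d_{\max}.$$

We have $\sum_{i\ge1}2\beta_i=\lambda$. By (10),

$$K_i=O\Big(\alpha^{-1}(3/2)^i\Big(i+\log\frac{2h}{\alpha\varepsilon}\Big)\Big).$$

The additive terms thus have a sum $E=O(\alpha^{-1}\log(2h/(\alpha\varepsilon)))\,d_{\max}$, and

$$(1-\lambda)\hat f_I-E\le\hat f_0\le e^\lambda(\hat f_I+E).$$

Return to the true demands by (5). For $\lambda\le1/5$ we have

$$\frac{e^\lambda(1+\lambda)}{1-\lambda}\le1+5\lambda,\qquad\frac{(1-\lambda)^2}{1+\lambda}\ge1-5\lambda.$$

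Together with the initialization error of at most $d_{\max}$, this gives (12). □

## 4. Hard capacities and lower bounds

### 4.1. Hard capacities

Suppose that every customer can be refused in any period, by a route that uses no capacity and is the same in all periods. Let $z_0$ be the cost of refusing all demand. Let $x$ be an optimal solution of the linear relaxation, with value $z_{LP}$. When refusals are priced at the revenue lost, $z_0-z_{LP}$ is the fractional profit.

**Corollary 1.** *In this setting, suppose that all capacities are at least $B\,d_{\max}$, that $\varepsilon\in(0,1]$, and that $\mu=c_1h/(\varepsilon B)\le1$. Then some integral plan respects every capacity and costs at most*

$$z_{LP}+\mu\,(z_0-z_{LP})+\varepsilon\,(R(x)+V).$$

*If instead $\mu=\alpha+c_2\log(2h/(\alpha\varepsilon))/(\alpha B)\le1$ for some $\alpha\in(0,1]$, then a feasible integral plan meeting this bound in expectation can be sampled from $x$ in expected polynomial time.*

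**Proof.** Mix $x$, with weight $1-\mu$, and the plan that refuses everything, with weight $\mu$. The mixture costs $z_{LP}+\mu(z_0-z_{LP})$. Its penalty is at most $R(x)$, and its loads are at most $(1-\mu)b_{at}$. Apply Theorem 1 or Theorem 2. In each case the load error is at most $\mu b_{at}$. □

### 4.2. The turnover term

A fractional plan may pay no penalty at all, while every integral plan with a small overload pays a fixed fraction of the turnover.

**Proposition 6.** *Let $g(d)=d$. For every integer $K\ge1$ there is an instance with two arcs, $h=1$ and demands in $\{1,2\}$, and a plan $x$ with $R(x)=0$, such that every integral plan $X$ with $f_{at}(X)\le f_{at}(x)+K$ for all $a,t$ has*

$$R(X)=\Omega\Big(\frac{V}{K^2\log(2K)}\Big).$$

**Proof.** Take $N=(16K+4)^2$ customers and $N$ periods. Each customer may use either arc, and $x$ puts weight $1/2$ on each of the two constant super-paths. Choose all demands independently and uniformly from $\{1,2\}$.

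Fix an integral plan. In each period, the difference between its two loads is a binomial variable with parameters $N$ and $1/2$, shifted by an integer. It takes any given value with probability at most $N^{-1/2}$. The load condition confines it to $[-2K,2K]$, which has probability at most $1/4$. The periods are independent, so the plan meets the condition throughout with probability at most $4^{-N}$.

At most $2^NN^{3r}$ integral plans make at most $r$ route changes. For $r=\lfloor N/(4\log_2N)\rfloor$ this number is less than $4^N$. So for some choice of demands, every plan meeting the load condition makes more than $N/(4\log_2N)$ changes. Each change costs at least $1$, and $V\le2N^2$. Hence $R(X)\ge V/(8N\log_2N)$. □

Thus $V$ cannot be dropped from Theorem 1. Moreover, the factor $1/\varepsilon$ in its load bound cannot be replaced by $\varepsilon^{-\gamma}$ for any $\gamma<1/2$.

### 4.3. The dependence on route length

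A standard example shows that the logarithm in Theorem 2 is needed even for one period. Take $N$ customers with unit demand and two routes each. For each of the $2^N$ ways to choose one route per customer, create an arc that lies on exactly the chosen routes. Then $h=2^{N-1}$.

Splitting every customer equally puts load $N/2$ on every arc. Every integral plan puts load $N$ on some arc. For $\alpha\le1/2$, the additive term in (12) must therefore be at least $N/4>(\log_2h)/4$.

## 5. Concluding remarks

We have shown that, for given topologies and penalties determined by demand as in (1), a fractional multi-period plan can be made unsplittable with a capacity margin that does not grow with the horizon or the network. Routing costs are preserved in expectation. The additional penalties are a small fraction of the plan's own penalties and of the turnover of demand. For satellite networks this is a multi-period counterpart of the Shmoys–Tardos theorem. We have not optimized the constants, which are large.

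Three questions remain open. First, we do not know whether the purely additive bound of Theorem 1 can be attained in polynomial time, or without knowledge of future periods. Second, the best dependence of that bound on $\varepsilon$ lies between roughly $\varepsilon^{-1/2}$ and $\varepsilon^{-1}$. Third, our results do not cover the choice of on-board configurations, or rules under which a refused customer may never return. Both restrict which routes can be combined, and the halving step does not respect such restrictions.
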